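# Variational Inference with Posterior Threshold: A Sharp Phase Transition in the Number of Label Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding the posterior after each iteration makes variational inference accurate on sparse networks, provided the initialization is informative enough. We ask whether methods of this kind can succeed from a very weak or random start. We consider every algorithm that observes the network only through neighbor counts of its current hard labels, and allow it $n^{o(1)}$ iterations. For two communities with average degree $d$ and signal strength $\theta$, we find a sharp transition at $d\theta^4=1$, strictly above the detection threshold $d\theta^2=1$.

If $d\theta^4<1$, then $b$ label changes per node amplify the initial correlation by at most $e^{C(1+b)}$. Above the detection threshold, the resulting logarithmic lower bound on the number of changes has the right order. It follows that majority vote, the projected power method, and thresholded variational inference with fixed parameters and any positive margin all fail from a random start, at arbitrarily large signal-to-noise ratios. If $d\theta^4>1$, a bounded number of changes per node suffices to detect the communities with no initial information.

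## 1 Introduction

Batch coordinate ascent variational inference (BCAVI) is a standard way to fit the stochastic block model (SBM). Its guarantees usually require growing degrees and an informative initialization (Zhang and Zhou, 2020; Liu et al., 2026). From a random start it can be attracted to uninformative stationary points (Sarkar et al., 2021).

We consider the SBM with labels $\sigma_i\in\{\pm1\}$ and edge probabilities $d(1+\theta\sigma_i\sigma_j)/n$, where $d$ and $\theta$ are fixed. Recovering the labels better than chance is possible exactly when the signal-to-noise ratio $d\theta^2$ exceeds one (Massoulié, 2014; Mossel et al., 2015, 2018). A spectral method reaches this threshold (Bordenave et al., 2018).

Li and Le (2023) proposed Threshold BCAVI (T-BCAVI), which rounds the posterior to a hard labeling after every iteration. They proved that it is accurate at bounded degree from a noisy copy of the true labels, once the degree exceeds a constant depending on the noise. In their simulations it also succeeds from nearly uninformative starts, and they suggest that much weaker initializations should suffice. This raises a basic question: for a fixed sparse model, can a hard-label iteration amplify an arbitrarily weak initial correlation?

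The standard lower bound for such iterations is that a local algorithm of radius $o(\log n)$ cannot detect communities without side information (Kanade et al., 2016). It does not cover long runs or globally estimated parameters. It is also known that majority dynamics makes only a bounded number of changes per node, up to oscillations of period two (Goles and Olivos, 1980; Benjamini et al., 2016). This does not settle the question, because a few changes can form a long cascade. We will see that such cascades can in fact find the communities.

We make two contributions. First, we prove a lower bound for all hard-label algorithms when $d\theta^4<1$. To turn an initial correlation $\eta$ into a constant one, an algorithm must change each label order $\log(1/\eta)$ times on average. From a random start, no bounded number is enough. The bound allows $n^{o(1)}$ iterations and arbitrary centralized computation between them. The condition $d\theta^4<1$ is compatible with any signal-to-noise ratio $\tau$, since it only requires $d>\tau^2$.

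Second, we show that the condition is sharp. When $d\theta^4>1$, we construct a hard-label algorithm that detects the communities with no initial information and $O(n)$ label changes in total.

Other results on related algorithms concern different regimes or obstructions. Local search can succeed from a random start on much denser networks (Cohen-Addad et al., 2020). Jain et al. (2019) restrict the message alphabet on a tree, and Bhamidi et al. (2026) study the landscape of modularity.

Our proofs borrow several ideas. Exposing a graph through the label histories of its nodes is familiar from majority dynamics (Sah and Sawhney, 2021). Lemma 8 is in the spirit of spectral bounds for small subgraphs (Kahale, 1995; Hsieh et al., 2024). The upper bounds use the census estimates of Evans et al. (2000). They are related to the sphere comparison method of Abbe and Sandon (2015), whose sufficient conditions also involve a fourth power.

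## 2 Hard-Label Algorithms

### 2.1 Posterior Threshold

Let $A$ be the adjacency matrix. Encode a labeling $z^{(s)}\in[K]^n$ by its membership matrix $\Psi^{(s)}\in\{0,1\}^{n\times K}$. Given a block probability matrix $B$ and proportions $\pi$, BCAVI computes the scores

$$
S_{ia}^{(s)}=\log\pi_a+\sum_{j\ne i}\sum_{a'}\Psi^{(s-1)}_{ja'}\big[A_{ij}\log B_{aa'}+(1-A_{ij})\log(1-B_{aa'})\big].
$$

T-BCAVI sets $z_i^{(s)}=\arg\max_aS_{ia}^{(s)}$ and re-estimates $(B,\pi)$ from the class sizes and the edge counts between classes. These steps use $A$ only through the products $A\Psi^{(s)}$.

**Definition (Hard-label algorithm).** Fix $K\ge2$. A hard-label algorithm produces labelings $z^{(0)},\dots,z^{(T)}\in[K]^n$. Each $z^{(s)}$ is an arbitrary function of an initial guess $\xi$, an independent random seed, and the products $A\Psi^{(0)},\dots,A\Psi^{(s-1)}$. The algorithm may know the model parameters.

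This class contains T-BCAVI, its degree-corrected version, and iterated majority vote with or without a penalty on class sizes.

### 2.2 Label Changes

Batch updates may oscillate or swap the names of the classes. We do not charge for this. Define

$$
m_s=\min_{\phi:[K]^s\to[K]}\#\big\{i:z_i^{(s)}\ne\phi(z_i^{(0)},\dots,z_i^{(s-1)})\big\},\qquad M_s=m_1+\dots+m_s .
$$

Thus $m_s$ is at most the Hamming distance from $z^{(s)}$ to any one earlier labeling. Our lower bound holds for this economical count. Our upper bounds hold even if every difference between consecutive labelings is counted.

We measure accuracy by the overlap

$$
\operatorname{ov}(z)=\frac1n\sum_{a=1}^K\Big|\sum_{i:z_i=a}\sigma_i\Big|.
$$

The best assignment of signs to the classes of $z$ labels a fraction $(1+\operatorname{ov}(z))/2$ of the nodes correctly.

### 2.3 Ascent Algorithms

The following hard-label algorithms have a bounded number of changes per node.

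**(a) Majority vote.** Each node takes a most common label among its neighbors. Ties go to its current label if possible, and otherwise to the smallest label.

**(b) Projected power method** (Wang et al., 2021). For even $n$, the vector $x^{(s)}$ maximizes $\langle x,Ax^{(s-1)}\rangle$ over balanced $x\in\{\pm1\}^n$. The start is balanced. Among the maximizers we take one closest to $x^{(s-2)}$.

**(c) T-BCAVI with margin $\gamma>0$.** For $s\ge2$, node $i$ takes its highest-scoring label if that label beats $z_i^{(s-2)}$ by at least $\gamma$. Otherwise it takes $z_i^{(s-2)}$. The entries of $nB$ and $\pi$ stay in a fixed interval $[1/L,L]$. We allow either of two parameter rules:

- The sequence $(nB,\pi)$ has total variation at most $L$. This includes known parameters and a bounded number of re-estimations.
- At every iteration, $(B,\pi)$ maximizes $\mathcal L(z^{(s-1)},z^{(s-2)})$ over the allowed set, where

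$$
\mathcal L(z,z')=\sum_{i\ne j}\big[A_{ij}\log(nB_{z_iz'_j})+(1-A_{ij})\log(1-B_{z_iz'_j})\big]+\sum_i\log(\pi_{z_i}\pi_{z'_i}).\tag{1}
$$

## 3 Theoretical Results

**Assumption 3.1 (Block model).** The constants $d>1$ and $\theta\in(0,1)$ are fixed. The labels $\sigma_i$ are independent uniform signs. Given $\sigma$, the edges are independent with probabilities $d(1+\theta\sigma_i\sigma_j)/n$.

**Assumption 3.2 (Initialization).** Given $\sigma$, the guesses $\xi_i\in\{\pm1\}$ are independent of each other and of $A$. Each is correct with probability $(1+\eta)/2$, where $\eta\in[0,1/2]$ is fixed.

The second assumption is the initialization model of Li and Le (2023), with the random start $\eta=0$ included. Both assumptions hold throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,\theta)$. "With high probability" means with probability $1-o(1)$.

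### 3.1 Below the Fourth-Power Threshold

**Theorem 1 (Limit of amplification).** *Suppose that $d\theta^4<1$. There is a constant $C$ such that, for every fixed $b\ge0$ and every hard-label algorithm with $T=n^{o(1)}$,*

$$
\limsup_{n\to\infty}\ \mathbb E\Big[\max_{s\le T:\ M_s\le bn}\operatorname{ov}(z^{(s)})\Big]\le\eta\,e^{C(1+b)} .
$$

The theorem applies to T-BCAVI exactly as Li and Le define it. To reach overlap $\delta$ with probability one half, T-BCAVI needs a budget of at least $C^{-1}\log(\delta/2\eta)-1$ changes per node. From a random start, no bounded budget suffices.

Some restriction on $T$ is necessary. By changing one label at a time, an algorithm can read all of $A$ using $2n$ iterations and $2n$ changes.

**Corollary 2 (Failure of ascent algorithms).** *Suppose that $d\theta^4<1$ and $T=n^{o(1)}$. Each algorithm in Section 2.3 satisfies*

$$
\limsup_{n\to\infty}\ \mathbb E\max_{s\le T}\operatorname{ov}(z^{(s)})\le C'\eta,
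$$

*where $C'$ depends only on $d,\theta,K,\gamma,L$. From a random start, every iterate has vanishing overlap.*

Hence no condition of the form $d\theta^2\ge C$ can guarantee that these algorithms succeed from every better-than-random initialization. The simulations of Li and Le use a ratio $10/3$ between the two edge probabilities, which gives $\theta=7/13$. For this value, detection is possible and the corollary applies whenever $3.5\le d\le11.8$.

The logarithmic cost in Theorem 1 has the right order.

**Proposition 3 (Matching upper bound).** *Suppose that $d\theta^2>1$. There are constants $\delta,C>0$ such that, for every $\eta\in(0,1/2]$, some hard-label algorithm with $T=n^{o(1)}$ makes at most $Cn\log(1/\eta)$ changes and reaches overlap $\delta$ with high probability.*

### 3.2 Above the Fourth-Power Threshold

**Theorem 4 (Detection with linearly many changes).** *Suppose that $d\theta^4>1$. There are constants $b,\delta>0$ and a hard-label algorithm with $K=2$ and $T=n^{o(1)}$ that ignores $\xi$, makes at most $bn$ changes, and reaches overlap $\delta$ with high probability.*

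For a small fixed target overlap, the optimal number of changes per node is therefore as follows.

| Regime | Initial correlation $\eta\downarrow0$ | Random start |
|---|---|---|
| $d^{-1/2}<\theta<d^{-1/4}$ | $\Theta(\log(1/\eta))$ | unbounded |
| $\theta>d^{-1/4}$ | $O(1)$ | $O(1)$ |

The following heuristic explains the fourth power. Choose roots with density of order $d^{-k}$. Each root takes a vote among the nodes at distance $k$, which multiplies a weak correlation by $(d\theta^2)^{k/2}$. It sends the result back to those nodes, which multiplies the correlation by $\theta^k$. The cost is $O(1)$ changes per node for every $k$, and the total gain is $(d\theta^4)^{k/2}$.

The proof of Theorem 1 shows that when $d\theta^4<1$, no algorithm can concentrate its information on a small set of nodes (Lemma 9). A small number of changes can then increase that information by only a constant factor.

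## 4 Discussion

We have located the boundary of community detection with a bounded number of label changes per node. Below it, the ascent property that makes a hard-label method settle also limits how much it can amplify its initialization.

Several cases are not resolved here. For T-BCAVI with no margin and the original parameter updates, we have no a priori bound on the number of changes. Theorem 1 then says that a run from a random start either fails or makes a superlinear number of changes.

Theorem 4 uses a specially designed algorithm, so it does not decide whether majority vote itself succeeds when $d\theta^4>1$. The critical case $d\theta^4=1$ and models with more communities also remain open.

## Appendix A. Proofs of the Lower Bounds in Section 3.1

We use two standard results.

*Local convergence* (Mossel et al., 2015). Fixed-radius labeled neighborhoods of distinct nodes converge to independent broadcast trees. Such a tree has Poisson$(d)$ offspring and a uniform root label, and each child keeps its parent's label with probability $(1+\theta)/2$. Its shape is independent of the root label.

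*Burkholder's inequality* (Burkholder, 1966). For a bounded martingale $(f_t)$ and $1<p<\infty$, the quantities $\mathbb E|f_\infty|^p$ and $\mathbb E\big(f_0^2+\sum_t(f_t-f_{t-1})^2\big)^{p/2}$ agree up to a factor depending only on $p$.

**Reductions.** We may assume $\eta>0$, because an algorithm can discard $\xi$ and generate a uniform guess.

We also replace the SBM by the Poisson multigraph with rates $d(1+\theta\sigma_i\sigma_j)/n$, halved for loops, and extend the algorithm to it arbitrarily. Given $\sigma$, this multigraph is simple with probability at least $c$. Conditioned on being simple, it is within $o(1)$ of the SBM in total variation. So the replacement costs a constant factor in Theorem 1.

Give node $v$ its $D_v$ half-edges, where $D_v$ is its degree. Write $\sigma_h$ for the label of the node carrying $h$, and $\bar h$ for the mate of $h$. Given the degrees and $\xi$, the joint law of $\sigma$ and the matching of half-edges is proportional to

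$$
\exp\Big(-\frac{\theta d}{2n}\Big(\sum_v\sigma_v\Big)^2\Big)\prod_v(1+\eta\xi_v\sigma_v)\prod_{\{h,\bar h\}}(1+\theta\sigma_h\sigma_{\bar h}).\tag{A1}
$$

The average degree is bounded in every $L^p$, and $\sum_vD_v^2\le Cn$ with high probability.

**An observer.** We introduce an observer who knows more than the algorithm. It knows $\xi$, the degrees, the seed, and independent uniform node colors from a set of size $\lceil\log n\rceil$. In a *round*, it assigns a symbol to every node as a function of what it knows. It then learns, for each half-edge $h$, the symbol of the node carrying $\bar h$.

The *history* of a node is its list of symbols. The *class* of $h$ consists of the half-edges with the same ordered pair of histories at their two ends. Write $\bar c$ for the class with the pair reversed.

We divide each round into *steps*. A step reveals the answers for one pair $\{c,\bar c\}$ and splits only those classes. Let $\mathcal F_t$ be the observer's information after step $t$. Since symbols are functions of earlier answers, induction on the steps gives:

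> (M) The matchings consistent with $\mathcal F_t$ are exactly those that match every current class $c$ to $\bar c$.

The observer first announces the colors. It then uses $r$ rounds to announce, for $j=1,\dots,r$, the isomorphism type of the tree of non-backtracking walks of length at most $j$ from each node. Each type can be computed from the previous answers. The constant $r$ is chosen in Lemma 9. We set $t=0$ at the end of these rounds.

Next the observer simulates the algorithm, counting $z^{(0)}$ as $n$ changes. At iteration $s\ge1$ it picks a minimizer $\phi$ in the definition of $m_s$. Nodes that follow $\phi$ receive a blank symbol, and the others receive their new label. The answers determine $A\Psi^{(s)}$. The simulation stops before $M_s$ exceeds $bn$.

Fix a small $\beta>0$. Spreading an iteration over several rounds where needed, fill consecutive *windows* of rounds with $\lfloor\beta n\rfloor$ non-blank symbols each. Then $W=\lceil2(b+1)/\beta\rceil$ windows suffice, the last ones possibly incomplete or empty. There are at most $T+W+1$ rounds after time zero.

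Until the proof of Theorem 1, we stop the observer at the end of one fixed window. Let $a_h(t)$ be the average label over the class of $h$ at time $t$, and let $a_h$ be its final value. Let $\hat a_v$ be the average label over the nodes with the same final history as $v$. Put

$$
y_h=a_h(0)^2+\sum_{t\ge1}\big(a_h(t)-a_h(t-1)\big)^2,
$$

$$
R=\frac1n\sum_ha_h^2,\qquad U=\frac1n\sum_ha_h^4,\qquad \hat U=\frac1n\sum_v\hat a_v^4 .
$$

Call a node *rare* if fewer than $\sqrt n$ nodes share its final history, or if one of its half-edges has a final class of size less than $\sqrt n$.

**Lemma 5 (Class averages).**

1. *$\sum_hy_h=nR$ and $\sum_hy_h^2\le CnU$.*
2. *$n^{-1}\sum_h|a_h(0)|\to0$ in probability.*
3. *The expected number of rare nodes is $o(n)$.*

**Proof.** (1) Fix a realization. The partitions into classes are nested, so $a_h(t)$ is a martingale when $h$ is drawn uniformly. Apply orthogonality of increments and Burkholder's inequality.

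(2) We have $\sum_h|a_h(0)|=\sum_c|\sum_{h\in c}\sigma_h|$. Fix a pair of tree types. By local convergence, the label sum over half-edges with these types is $o_P(n)$.

Condition on the graph and the labels, and ignore the $O_P(1)$ loops. The part of this sum with a given color pair has mean $\lceil\log n\rceil^{-2}$ times the whole, and variance $O(\sum_vD_v^2)$. So this pair of types contributes $o_P(n)$. Finitely many pairs of types cover all but an arbitrarily small fraction of the half-edges.

(3) Call a node *plain* if its announced tree has at most $\ell$ nodes and it receives at most $\ell$ non-blank symbols after time zero. For fixed $\ell$, plain nodes have $n^{o(1)}$ possible histories. Hence at most $n^{1/2+o(1)}$ rare nodes are plain and have only plain neighbors.

As $\ell\to\infty$, the limiting expected fraction of non-plain nodes tends to zero. By Cauchy–Schwarz, so does the fraction of their neighbors. ∎

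**Lemma 6 (Field exerted by a class).** *Take two sets of $N$ labeled half-edges, with average labels $a$ and $a'$. Sum $\prod(1+\theta\sigma_h\sigma_{\bar h})$ over all bijections between them. Let $\Xi_\pm$ be this sum when one specified half-edge in the first set is given label $\pm1$. Then, uniformly in the labels,*

$$
\tfrac12\log(\Xi_+/\Xi_-)=F(a,a')+O(1/N),
$$

*where $F$ is $C$-Lipschitz on $[-1,1]^2$ and $F(0,0)=0$.*

**Proof.** For $|a|\le1$ and $|x|\le\operatorname{artanh}\theta$, set

$$
g(a,x)=\operatorname{artanh}\Big(\theta\,\frac{a-\tanh x}{1-a\tanh x}\Big).
$$

This function is bounded by $\operatorname{artanh}\theta$, is $\theta$-Lipschitz in $x$, and is $C$-Lipschitz in $a$. Let $F(a,a')$ be the unique solution of $x=g(a',g(a,x))$. Then $F$ is Lipschitz, $F(0,0)=0$, and $F(a,a')=g(a',F(a',a))$.

Let $e_N$ be the largest error in the statement. If the second set has only one label, the error is zero. Otherwise let it have $N_\pm$ half-edges of label $\pm1$. Summing over the mate of the specified half-edge gives

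$$
\Xi_\pm=N_+(1\pm\theta)\Xi'_-+N_-(1\mp\theta)\Xi'_+ .
$$

Here $\Xi'_\pm$ refer to a system of size $N-1$ with a specified half-edge in the second set. Indeed, deleting a plus and deleting a minus leave sets that differ in one label. Therefore

$$
\tfrac12\log(\Xi_+/\Xi_-)=g\big(a',\tfrac12\log(\Xi'_+/\Xi'_-)\big).
$$

The averages have moved by $O(1/N)$, so $e_N\le\theta e_{N-1}+C/N$. This gives $e_N=O(1/N)$. ∎

Let $Z_j(v)$ count the non-backtracking walks of length $j$ from $v$. For $k\ge2$, call $v$ *$k$-regular* if $Z_j(v)\le k^2d^j$ for all $j\le k$. Call $o$ *$k$-good* if every node within distance $k$ of $o$ is $k$-regular. This property is determined by the tree of walks of length at most $2k$ from $o$.

**Lemma 7 (Regular neighborhoods).** *On the broadcast tree, $\sup_j\mathbb E\exp(cZ_j/d^j)\le C$. The fraction of nodes that are not $k$-good converges in probability to a number at most $C^ke^{-ck^2}$.*

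**Proof.** The functions $\varphi_j(t)=\log\mathbb E\exp(tZ_j/d^j)$ satisfy $\varphi_0(t)=t$ and $\varphi_{j+1}(t)=d(e^{\varphi_j(t/d)}-1)$. Using $e^x-1\le x+x^2$ on $[0,1]$, induction gives $\varphi_j(t)\le t+4t^2/(d-1)$ for all small $t\ge0$.

So the root fails to be $k$-regular with probability at most $C(k+1)e^{-ck^2}$. The number of nodes that are not $k$-good is at most the total size of the radius-$k$ balls around irregular nodes. Ball sizes have second moment at most $C^k$. Apply Cauchy–Schwarz and local convergence. ∎

**Lemma 8 (Sums over spheres).** *Fix $k\ge2$. With high probability, every set $O$ of $k$-good nodes and every $u\in[0,\infty)^n$, with average $\bar u$, satisfy*

$$
\sum_{o\in O}\Big(\sum_{v:\operatorname{dist}(o,v)=k}u_v\Big)^2\le Ck^6d^k\sum_{v\ k\text{-regular}}u_v^2+C^k\bar u^2|O| .
$$

**Proof.** Put $\delta=1/(2k)$ and $\alpha=(ed)^{-1}(2e^2d)^{-2k}$. For $s\le\alpha n$, the expected number of $s$-sets spanning more than $(1+\delta)s$ edges is at most

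$$
(en/s)^s(eds/n)^{(1+\delta)s}=\big(e^2d\,(eds/n)^\delta\big)^s .
$$

The sum over $s\le\alpha n$ tends to zero. We may therefore assume that no such set exists.

Only $k$-regular nodes contribute to the left side. Let $\ell=(k+1)k^2d^k/\alpha\le C^k$. The entries $u_v\le\ell\bar u$ contribute at most $C^k\bar u$ to each sphere sum, which accounts for the last term.

Let $u'$ consist of the remaining entries at $k$-regular nodes. Its support has size at most $n/\ell$. So the set $S$ of nodes within distance $k$ of that support has size at most $\alpha n$.

Every set of $m$ edges inside $S$ touches at least $m/(1+\delta)$ nodes. By the fractional form of Hall's theorem, each edge can distribute mass $1/(1+\delta)$ among its endpoints so that no node receives more than one. This fractional matching between edges and nodes is a mixture of matchings. Draw one, and orient each matched edge away from its node.

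We obtain a random oriented subgraph with out-degrees at most one, containing each edge with probability at least $1-\delta$. It contains any given path of length $k$ in $S$ with probability at least $1/2$.

In such a subgraph, every path is oriented toward one of its nodes $w$. For $0\le j\le k$, let $I_j(w)$ be the set of nodes at distance $j$ from $w$ that reach $w$ in $j$ oriented steps. For fixed $j$ these sets are disjoint. If $w$ is $k$-regular, then $|I_j(w)|\le k^2d^j$.

For any $x\ge0$ supported on $O$, Cauchy–Schwarz now gives

$$
\sum_{\operatorname{dist}(o,v)=k}x_ou'_v\le2\,\mathbb E\sum_{j=0}^k\ \sum_{w\ k\text{-regular}}\Big(\sum_{I_j(w)}x_o\Big)\Big(\sum_{I_{k-j}(w)}u'_v\Big)\le2(k+1)k^2d^{k/2}\|x\|_2\|u'\|_2 .
$$

Taking the supremum over unit vectors $x$ gives the first term. ∎

The next lemma is the main step, and the only one that uses $d\theta^4<1$.

**Lemma 9 (Delocalization of information).** *If $d\theta^4<1$ and $r=r(d,\theta,\eta)$ is large enough, then*

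$$
\mathbb E(U+\hat U)\le C(\mathbb ER^2+\eta^4)+o(1).
$$

*The constant $C$ does not depend on $\eta,\beta,b,K$ or the algorithm.*

**Proof.** Let $o$ be an independent uniform node, and let $k_0\ge2$ be a constant chosen below. Let $\kappa(o)$ be the least $k\ge k_0$ for which $o$ is $k$-good. The fraction of nodes with $\kappa=k$ converges in probability to some $p_k$. By Lemma 7, $\sum_kC^kp_k<\infty$ for every $C$.

Choose $k_1\ge k_0$ with $\limsup_n\mathbb E[(1+D_o);\kappa(o)>k_1]\le\eta^4$, and set $r=2k_1$. Fix $k\in[k_0,k_1]$.

*Step 1: the posterior on a ball.* Let $\mathcal B$ be the set of nodes within distance $k$ of $o$. Expose every edge with an endpoint at distance less than $k$. Let $\partial$ be the set of unexposed half-edges at nodes of $\mathcal B$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$, the node $o$, the exposed edges, and all labels outside $\mathcal B$. Then $f_t=\mathbb E[\sigma_o\mid\mathcal G_t]$ is a martingale, and $\{\kappa(o)=k\}\in\mathcal G_0$.

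Let $\mathcal E$ be the event that $\kappa(o)=k$ and all of the following hold:

- the ball of radius $k+1$ is a tree whose nodes have distinct colors;
- no node of $\mathcal B$ is rare;
- $|\sum_v\sigma_v|\le n^{2/3}$;
- the conclusion of Lemma 8 holds.

On $\{\kappa(o)=k\}$ that ball has bounded size. Each $k$-regular node lies in boundedly many radius-$k$ balls. Lemma 5(3) therefore gives $\mathbb P(\kappa(o)=k,\ \mathcal E^c)=o(1)$.

To find the law of $\sigma_{\mathcal B}$ given $\mathcal G_t$, sum (A1) over the unexposed part of the matching. By (M), this sum factors over the pairs $\{c,\bar c\}$.

On $\mathcal E$, the edges meeting $\mathcal B$ have distinct color pairs. So the pair of classes containing a given $h\in\partial$ has $c\ne\bar c$, and contains no other half-edge at a node of $\mathcal B$. These classes have size at least $\sqrt n$, and Lemma 6 applies to them. The first factor in (A1) varies with $\sigma_{\mathcal B}$ only by a factor $1+O(n^{-1/3})$.

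Up to these errors, the posterior is an Ising model on a tree. Hence on $\mathcal E$, uniformly in $t$, we have $f_t=\tanh H_o(t)+O(n^{-1/3})$, where

$$
H_v=\xi_v\operatorname{artanh}\eta+\sum_{w\in\mathcal B\text{ child of }v}\operatorname{artanh}(\theta\tanh H_w)+\sum_{h\in\partial\text{ at }v}F\big(a_h(t),a_{\bar h}(t)\big).\tag{A2}
$$

*Step 2: the square function.* On $\mathcal E$, the exact posterior changes only at steps that process the class of some $h\in\partial$. There are $n^{o(1)}$ such steps, and each involves a single $h\in\partial$. The map $x\mapsto\operatorname{artanh}(\theta\tanh x)$ is $\theta$-Lipschitz. At such a step, therefore,

$$
|\Delta f_t|\le C\theta^k\big(|\Delta a_h(t)|+|\Delta a_{\bar h}(t)|\big)+O(n^{-1/3}).
$$

By (A2) and Lemma 5(2), we also have $|f_0|\le C^k\eta+o_P(1)$.

Put $u_v=\sum_{h\text{ at }v}(y_h+y_{\bar h})$. On $\mathcal E$,

$$
\mathcal S:=f_0^2+\sum_t(\Delta f_t)^2\le C^k\eta^2+C\theta^{2k}\sum_{v:\operatorname{dist}(o,v)=k}u_v+o_P(1),
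$$

with a bounded error term. Lemma 5(1) gives $\bar u=2R$ and $\sum_{v\ k\text{-regular}}u_v^2\le Ck^2nU$.

Burkholder's inequality with $p=8$ gives $\mathbb E\mathcal S^4\le C$. So $\{\kappa(o)=k\}\setminus\mathcal E$ contributes $o(1)$ to $\mathbb E\mathcal S^2$.

Now apply the inequality with $p=4$ to $f_t\mathbf 1\{\kappa(o)=k\}$. Use Lemma 8 with $O=\{\kappa=k\}$, and note that $D_o\le k^2d$ on this set. Writing $f^{(k)}$ for the final value of $f_t$, we obtain

$$
\mathbb E\big[(1+D_o)(f^{(k)})^4;\kappa(o)=k\big]\le Ck^{10}(d\theta^4)^k\,\mathbb EU+C^kp_k(\mathbb ER^2+\eta^4)+o(1).\tag{A3}
$$

*Step 3: closing the estimate.* Since $a_h$ and $\hat a_v$ are class averages,

$$
\mathbb E(U+\hat U)=\mathbb E\Big[\sigma_o\Big(\hat a_o^3+\sum_{h\text{ at }o}a_h^3\Big)\Big].
$$

Replacing the labels in $\mathcal B$ by zero makes these averages measurable with respect to the final $\mathcal G_t$. On $\mathcal E$, it changes them by $O(n^{-1/2})$. On $\{\kappa(o)=k\}$ we may therefore replace $\sigma_o$ by $f^{(k)}$, at a cost of $o(1)$.

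The inequality $fa^3\le f^4/4+3a^4/4$ then yields

$$
\mathbb E(U+\hat U)\le\sum_{k=k_0}^{k_1}\mathbb E\big[(1+D_o)(f^{(k)})^4;\kappa(o)=k\big]+4\eta^4+o(1).
$$

The constants in (A3) do not depend on $k_0$. Choose $k_0$ so that $\sum_{k\ge k_0}Ck^{10}(d\theta^4)^k\le1/2$. Substituting (A3) and rearranging proves the lemma. ∎

**Proof of Theorem 1.** Let $R_j,U_j,\hat U_j$ be the quantities above at the end of window $j$. Call a half-edge *active* in that window if either end of its edge receives a non-blank symbol. With high probability, the number of active half-edges is at most $2(\beta n\sum_vD_v^2)^{1/2}\le C\sqrt\beta\,n$.

Consider a class $c$ at the start of the window, with average label $a_c$. Its inactive half-edges form a single class $c^\circ$ at the end. With $a_h$ denoting the averages at the end,

$$
|c^\circ|a_{c^\circ}=|c|a_c-\sum_{h\in c\setminus c^\circ}a_h .
$$

If $|c^\circ|\ge|c|/2$, Cauchy–Schwarz gives

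$$
\sum_{h\in c}a_h^2\le4|c|a_c^2+3\sum_{h\in c\setminus c^\circ}a_h^2 .
$$

Let $E$ consist of the active half-edges, together with all classes having $|c^\circ|<|c|/2$. Then $|E|\le C\sqrt\beta\,n$ and

$$
R_j\le4R_{j-1}+\frac3n\sum_{h\in E}a_h^2\le4R_{j-1}+3\sqrt{U_j|E|/n}.
$$

Square, take expectations, and apply Lemma 9:

$$
\mathbb ER_j^2\le32\,\mathbb ER_{j-1}^2+C\sqrt\beta\,(\mathbb ER_j^2+\eta^4)+o(1).
$$

Choose $\beta=\beta(d,\theta)$ with $C\sqrt\beta\le1/2$. Then $\mathbb ER_j^2\le64\,\mathbb ER_{j-1}^2+\eta^4+o(1)$. Lemma 5(2) gives $\mathbb ER_0^2=o(1)$, so $\mathbb ER_W^2\le65^W\eta^4+o(1)$. Another application of Lemma 9 gives $\mathbb E\hat U_W\le C65^W\eta^4+o(1)$.

Every $z^{(s)}$ with $M_s\le bn$ is constant on nodes with the same final history. Hence $\operatorname{ov}(z^{(s)})\le n^{-1}\sum_v|\hat a_v|\le\hat U_W^{1/4}$. Since $W\le C(1+b)$, the theorem follows. ∎

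**Proof of Corollary 2.** We use the Lyapunov argument of Goles and Olivos (1980). Each algorithm has a symmetric function $\mathcal L$ and a constant $\gamma'>0$ such that, for $s\ge2$,

$$
\mathcal L(z^{(s)},z^{(s-1)})-\mathcal L(z^{(s-1)},z^{(s-2)})\ge\gamma'\,\#\{i:z_i^{(s)}\ne z_i^{(s-2)}\}\ge\gamma'm_s.\tag{A4}
$$

For (a), take $\mathcal L(z,z')=\langle\Psi,(A+I/2)\Psi'\rangle-\sum_i(z_i+z_i')/(4K)$. Each node maximizes its own contribution, and the contributions of distinct labels differ by at least $1/(4K)$.

For (b), take $\mathcal L(x,x')=\langle x,Ax'\rangle$. Pair the nodes that move in opposite directions between $x^{(s-2)}$ and $x^{(s)}$. By the tie rule, undoing any pair lowers the objective by at least two.

For (c), take (1) with the current parameters. Then (A4) is the margin rule. Under the second parameter rule, the parameter updates never decrease $\mathcal L$. Under the first, their total effect is $O(n+\sum_vD_v)$.

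In all cases $|\mathcal L|=O(n+\sum_vD_v)$. Summing (A4) gives $M_T\le bn$ with high probability, for a constant $b$. Apply Theorem 1. ∎

## Appendix B. Proofs of the Upper Bounds in Sections 3.1 and 3.2

Let $N_j(u,v)$ count the non-backtracking walks of length $j$ from $u$ to $v$. With $D$ the diagonal degree matrix, we have $N_0=I$, $N_1=A$, $N_2=A^2-D$, and

$$
N_{j+1}=AN_j-(D-I)N_{j-1}\qquad(j\ge2).
$$

**Lemma 10 (Sparse products).** *Suppose that the degrees are known and at most $\log n$, and let $x\in\{-1,0,1\}^n$. Let $\mathcal R^{(j)}$ be the set of nodes within distance $j$ of a set $\mathcal R$. A hard-label algorithm can compute $N_kx$ on $\mathcal R$. If $x$ is supported on $\mathcal R$, it can compute all of $N_kx$. Either task takes $(\log n)^{O(k)}$ iterations and $O(\sum_{j\le k}|\mathcal R^{(j)}|)$ changes. The same holds in an induced subgraph.*

**Proof.** To compute $Av$ for an integer vector $v$, display the indicator of each nonzero level set in turn, returning to a constant labeling after each. This costs twice the size of the support.

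The sets $\mathcal R^{(j)}$ can be found by such products. In the first task, the recursion needs $N_jx$ only on $\mathcal R^{(k-j)}$. In the second, $N_jx$ is supported on $\mathcal R^{(j)}$. All entries are at most $(\log n)^k$ in absolute value. ∎

The algorithms below stop if they exceed their budget of changes or iterations. This will have probability $o(1)$.

**Proof of Proposition 3.** Let $k$ be the least integer with $\eta^2(d\theta^2)^k\ge1$. Compute $X=N_k\xi$, using $O(kn)$ changes. On the broadcast tree, grouping pairs of leaves by their last common ancestor gives

$$
\mathbb E[\sigma_oX_o]=\eta(d\theta)^k,\qquad\mathbb EX_o^2=d^k+\eta^2(d\theta)^{2k}\sum_{j<k}(d\theta^2)^{-j}.\tag{B1}
$$

Let $m(X_o)=\mathbb E[\sigma_o\mid X_o]$ on the tree. Then

$$
\mathbb E|m|\ge\mathbb Em^2\ge(\mathbb E\sigma_oX_o)^2/\mathbb EX_o^2\ge c.
$$

Output the signs of $m(X_i)$. By local convergence, their correlation with $\sigma$ tends in probability to $\mathbb E|m|$. ∎

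From now on, suppose that $d\theta^4>1$. Choose $d_0<d$ with $d_0\theta^4>1$. Fix a set $V_0$ of $\lfloor d_0n/d\rfloor$ nodes, and let $G_0$ be the graph it induces. The matrices $N_j$ now refer to $G_0$. Put

$$
J=\lceil(\log n)^{3/5}\rceil,\qquad J'=\lceil(\log n)^{4/5}\rceil,\qquad\Gamma=\sqrt n\,\exp\big((\log n)^{7/10}\big).
$$

Outside $V_0$, fix disjoint blocks $P_k,P_k'$ of size $\lfloor cn/k^2\rfloor$ for $2\le k\le J+1$. Call a node of $V_0$ *bad* if its radius-$2J'$ neighborhood in $G_0$ contains a cycle.

**Lemma 11 (Typical networks).** *With high probability, $G_0$ has maximum degree at most $\log n$ and has $n^{o(1)}$ bad nodes. The label sums over $V_0$ and over each block are at most $\sqrt n\log n$ in absolute value. Moreover, for all $2\le k\le J'$, the vectors $Z=N_k\mathbf 1$ and $Y=N_k\sigma$ satisfy:*

1. *At least $cn$ nodes have $|Y_v|\ge(d_0\theta)^k/2$ and $Z_v\le Cd_0^k$.*
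2. *$\sum_v(N_j\mathbf 1)_v\le2nd_0^j$ for $j\le k$.*
3. *$\sum_u(N_kZ)_u\big(\mathbf 1\{Z_u>k^2d_0^k\}+1/(k^2)!\big)\le nC^ke^{-ck^2}+n^{2/3}$.*

**Proof.** The first assertions follow from Chernoff bounds, and from the bound $C^{J'}$ on the expected number of bad nodes.

Explore the radius-$2J'$ neighborhoods of two fixed nodes. Outside an event of superpolynomially small probability, this visits $n^{o(1)}$ nodes. At each step, the numbers of children with the two labels are within $n^{-1+o(1)}$ in total variation of their Poisson limits. So the neighborhoods can be coupled with independent broadcast trees of mean offspring $d_0$, with failure probability $n^{-1+o(1)}$.

Consider a sum over nodes of a neighborhood function bounded by $n^{o(1)}$. By Chebyshev's inequality, it is within $n^{2/3}$ of its tree prediction, except with probability $n^{-1/3+o(1)}$. We apply this to the sums in (1)–(3), setting each function to zero when it sees a degree above $\log n$.

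It remains to bound the tree expectations. For (1), use (B1) with $\eta=1$ and the Paley–Zygmund inequality, and bound $Z_v$ by Markov's inequality. For (2), the mean is $d_0^j$. For (3), use the exponential moment in Lemma 7 and Cauchy–Schwarz. ∎

We condition on $\sigma$ and $G_0$ satisfying Lemma 11. Say that a vector $w$ has *bias $\mu$* if, given everything used before its construction, its entries are independent signs with means $\mu\sigma_i(1+O(n^{-1/3}))$.

**Lemma 12 (Refreshing a labeling).** *Let $S\subset V_0$ satisfy $|\sum_S\sigma_i|\le\sqrt n\log n$. Suppose that $S$ and $x\in\{\pm1\}^S$ were constructed without using edges that meet $P_k\cup P_k'$. With $O(|S|+n/k^2)$ changes, one can construct a vector on $V_0$ with bias $\mu$, where $|\mu|\le1/e$. With probability $1-o(1/J)$,*

$$
|\mu|\ge ck^{-4}|\langle\sigma,x\rangle|/n-C\Gamma/n .
$$

**Proof.** We first copy $x$ from $S$ to $P_k$. Set uniformly chosen entries of the majority sign to zero until the resulting vector $x'$ has sum zero. The variable $\langle\sigma,x'\rangle$ has variance at most $n$. Its mean has absolute value at least $\frac12|\langle\sigma,x\rangle|-\frac12|\sum_S\sigma_i|$.

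If $i\in P_k$ has exactly one neighbor $j\in S$ and $x_j'\ne0$, set $w_i=x'_j$. Otherwise let $w_i$ be a fair sign. With $p_{ij}$ the edge probabilities,

$$
\mathbb Ew_i=\prod_{l\in S}(1-p_{il})\sum_{j\in S}x_j'\frac{p_{ij}}{1-p_{ij}} .
$$

The last ratio is an affine function of $\sigma_i\sigma_j$. Its constant term cancels because $\sum_jx'_j=0$. Hence $w$ has bias $\theta de^{-d|S|/n}\langle\sigma,x'\rangle/n$, which is at most $1/e$ in absolute value.

By Chebyshev's inequality, $|\langle\sigma,w\rangle|\ge ck^{-2}|\langle\sigma,x\rangle|-C\Gamma$ with the required probability. Now copy from $P_k$ to $P_k'$, and then from $P_k'$ to $V_0$. Each step uses a fresh set of edges. ∎

**Lemma 13 (Bias of a vote).** *Let $w_1,\dots,w_Z$ be independent signs with means $\mu\sigma_v$, where $0\le\mu\le1/2$. Put $Y=\sum_v\sigma_v$ and $\psi=\mathbb E\operatorname{sign}(\sum_vw_v)$, with $\operatorname{sign}0=0$. Then*

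$$
|\psi|\le\mu Z,\qquad Y\psi\ge c|Y|\min\{1,\mu|Y|/\sqrt Z\}.
$$

**Proof.** By symmetry, assume $Y>0$. Keep $Z-Y$ variables in pairs of opposite means, and give the other $Y$ variables mean $t\in[0,\mu]$. The resulting expectation $\psi(t)$ vanishes at $t=0$. If $X$ is the sum with one unpaired variable omitted, then

$$
\psi'(t)=\tfrac Y2\,\mathbb E[\operatorname{sign}(X+1)-\operatorname{sign}(X-1)]\in\big[\tfrac Y2\mathbb P(|X|\le1),\ Y\big].
$$

For $t\le\sqrt Z/Y$ we have $|\mathbb EX|\le\sqrt Z$. The local limit theorem for Bernoulli sums with success probabilities in $[1/4,3/4]$ then gives $\mathbb P(|X|\le1)\ge c/\sqrt Z$. Integrate in $t$. ∎

**Proof of Theorem 4.** Let $k_0$ be a large constant. The algorithm has an opening phase, followed by phases $k=J,J-1,\dots,k_0$. We describe the latter first.

*Phase $k$.* The input is a vector $w$ on $V_0$ with bias $\mu_k$.

1. Put each node of $V_0$ in a root set $\mathcal R$ with probability $\rho=k^{-2}d_0^{-k}$. Independently, put each node in a set $S$ with probability $k^{-2}$.
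2. Set $\zeta_v=\operatorname{sign}((N_kw)_v)$ on $\mathcal R$, and $\zeta_v=0$ elsewhere.
3. Call $u$ *overloaded* if $(N_k\mathbf 1_{\mathcal R})_u>k^2$. For each $u\in S$, draw an independent sign $x_u$. Its mean is $k^{-2}(N_k\zeta)_u$, or zero if $u$ is overloaded.
4. Refresh $x$ through $P_k$ and $P_k'$. The result has bias $\mu_{k-1}$ and is the next input.

By symmetry, assume $\mu=\mu_k\ge0$. Let $Y'_v$ be the sum of $N_k(u,v)\sigma_u$ over the nodes $u$ that are not overloaded. Then

$$
\mathbb E\langle\sigma,x\rangle=k^{-4}\,\mathbb E\sum_{v\in\mathcal R}\zeta_vY_v' .
$$

Bad roots contribute $n^{o(1)}$. For any other root, Lemma 13 describes $\mathbb E\zeta_v$ up to an error $O(\mu Z_vn^{-1/3})$, by coupling $w$ with exactly biased signs.

Suppose that $v$ is such a root, that $u$ is at distance $k$ from it, and that $Z_u\le k^2d_0^k$. The number of other roots counted at $u$ is binomial with mean at most one. So $u$ is overloaded with probability at most $1/(k^2)!$. Lemma 11(3) therefore bounds the error in replacing $Y'_v$ by $Y_v$.

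The remaining terms are nonnegative by Lemma 13, and we keep those from Lemma 11(1). This gives

$$
k^4\mathbb E\langle\sigma,x\rangle\ge c\rho n(d_0\theta)^k\min\{1,\mu(d_0\theta^2)^{k/2}\}-C\rho\mu\big(nC^ke^{-ck^2}+n^{2/3+o(1)}\big)-n^{o(1)} .
$$

The first term is at least $c\rho n\mu$. For $k\ge k_0$, the second is at most half of the first.

The vector $x$ is a function of $O(n)$ independent variables, each affecting at most $(\log n)^{O(k)}$ entries. By the Efron–Stein and Chebyshev inequalities, $\langle\sigma,x\rangle$ is within $\Gamma$ of its mean with probability $1-o(1/J)$. Hoeffding's inequality gives the bound on $\sum_S\sigma_i$ needed in Lemma 12.

Put $\Lambda=(d_0\theta^4)^{1/4}>1$. With high probability, all phases satisfy

$$
|\mu_{k-1}|\ge ck^{-10}\min\{\theta^k,\ \Lambda^{2k}|\mu_k|\}-C\Gamma/n.\tag{B2}
$$

*Opening phase.* Perform the same steps with $k=J'$ and $S=V_0$, but let the $\zeta_v$, $v\in\mathcal R$, be independent fair signs. Refresh through $P_{J+1}$ and $P'_{J+1}$.

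By Lemma 11(1) and the overload estimate, with high probability at least $m=c\rho n$ roots have $|Y'_v|\ge y:=(d_0\theta)^k/2$. The Littlewood–Offord inequality of Erdős (1945) states that a random signed sum with $m$ coefficients of size at least $y$ falls in any given interval of length $y$ with probability $O(m^{-1/2})$.

Hence $|\sum_v\zeta_vY_v'|\ge y\sqrt m/k$ with high probability. Drawing the signs $x_u$ adds variance at most $n$. Since $d_0\theta^2>1$, we obtain $|\langle\sigma,x\rangle|\ge\sqrt n\,e^{cJ'}$. Lemma 12 then gives

$$
|\mu_J|\ge n^{-1/2}e^{cJ'}.\tag{B3}
$$

*Accuracy.* While $|\mu_k|$ satisfies the lower bound in (B3), the last term of (B2) is negligible. For large enough $k_0$, (B2) then implies

$$
|\mu_{k-1}|\ge\min\{\theta^{2k},\ \Lambda^k|\mu_k|\},
$$

which preserves that lower bound. Iterating,

$$
|\mu_{k_0-1}|\ge\min\Big\{\inf_{j\ge k_0}\theta^{2j}\Lambda^{k_0+\dots+(j-1)},\ \ \Lambda^{k_0+\dots+J}|\mu_J|\Big\}.
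$$

The infimum is a positive constant. The second term tends to infinity, because $J^2\gg\log n$. So the final vector has bias bounded away from zero. Output it on $V_0$, with fair signs elsewhere. Its overlap is at least some constant $\delta>0$ with high probability.

*Cost.* By Lemmas 10, 11(2) and 12, phase $k$ uses at most $C\rho nd_0^k+Cn/k^2\le Cn/k^2$ changes in expectation. This bound is the mean of a sum of independent node contributions, each at most $n^{o(1)}$. So it also holds with probability $1-o(1/J)$, after increasing $C$.

The opening phase, the computation of degrees, and the output cost $O(n)$. Since $\sum_kk^{-2}<\infty$, the total is $O(n)$. The number of iterations is $(\log n)^{O(J')}=n^{o(1)}$. ∎
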